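# The Number of Runs of an Algorithm for Finding the Chebyshev Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Botkin and Turova-Botkina for the Chebyshev center of $m$ points leaves only the initial point to be chosen. We count the different sequences of support sets that it can produce on a fixed input. In the plane there are $O(m)$ of them. In $R^3$ the largest possible number is $2^{\Theta(m)}$. For sets in $R^3$ of spread $\Delta$ the number is $O(m^2\Delta^2)$, and the exponent of $\Delta$ cannot be lowered at the cost of any power of $m$. The same construction shows that a single two-dimensional cell of the flow complex of $m$ points in $R^3$ can require $2^{\Omega(m)}$ triangles.

**Key Words.** Chebyshev center, Voronoi diagram, Flow complex, Spread.

**AMS Classification.** Primary 90C20, Secondary 52B55, 68U05.

## Introduction

The algorithm of [1] shrinks a ball containing a finite set until the ball is minimal (see [6] for a related method). Its authors compare it with the simplex method, the points on the boundary of the ball serving as a basis. Under a memoryless deterministic pivot rule, however, a simplex basis determines all later bases, whereas here the position of the center also matters. We ask how many different sequences of bases can occur when only the initial point varies.

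In $R^3$ there are $O(m^2)$ bases, and the finiteness proof of [1] yields the bound $2^{O(m^2)}$. We show that the correct order is $2^{\Theta(m)}$, against $O(m)$ in the plane, and we find the sharp exponent in terms of the spread (Theorems 1–3).

Exchanging farthest and nearest points turns the algorithm into the flow that defines the flow complex of Giesen and John [7], a structure used in surface reconstruction (see also [2,4]). In $R^3$ this complex has $O(m^2)$ cells. We show that one cell can need exponentially many triangles (Theorem 4). We know of no earlier superpolynomial lower bound for its size.

The recursion through obtuse triangles in Lemma 5 goes back to [7]. The spread was used to bound Delaunay triangulations in [5]. Repeated doubling in $R^3$ appears, with other mechanisms, for shortest paths in [3] and for spanning disks in [8].

## 1. Formulation of the Problem. Known Facts

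Let $Z\subset R^n$ consist of $m\ge2$ points. Its *spread* $\Delta$ is the ratio of the largest to the smallest distance between two of its points. For $S\subset Z$, let $c(S)$ be the Chebyshev center of $S$, and let $S^0$ be the set of points of $S$ farthest from $c(S)$. The closed ball with diameter $ab$ is denoted by $B(a,b)$.

Let $E(x)$ be the set of points of $Z$ farthest from $x$. An iteration of the algorithm finds the point $y_k\in\operatorname{co}E(x_k)$ nearest to $x_k$, and stops if $y_k=x_k$. Otherwise it moves from $x_k$ towards $y_k$ until a point outside $E(x_k)$ becomes farthest, and this position is $x_{k+1}$. If that does not happen before $y_k$ is reached, the algorithm stops with the answer $y_k$.

We call the sequence $(E(x_0),E(x_1),\dots)$ the *run* from $x_0$, and denote the number of different runs by $R(Z)$. In [1] it is required that $x_0\in\operatorname{co}Z$. Our upper bounds allow every $x_0\in R^n$, and our lower bounds use only $x_0\in\operatorname{co}Z$.

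The following facts are proved in [1, Sections 4 and 5], by arguments valid for every $x_0$. Here $S=E(x_k)$.

**(A)** $y_k=c(S)\in\operatorname{co}S^0$.

**(B)** $E(x)=S^0$ in the interior of the segment traversed from $x_k$. If there is a next iteration, then $E(x_{k+1})$ strictly contains $S^0$.

**(C)** The Chebyshev radius of $E(x_k)$ increases strictly with $k$, so every run is finite.

The nonempty sets $V(S)=\{x:E(x)=S\}$ are the relatively open faces of the farthest-point Voronoi diagram. In $R^3$ they are cells, facets, edges or vertices when $S$ is respectively a point, a pair, the vertex set of a polygon, or three-dimensional.

In the *flow* of [7], $E(x)$ denotes the set of nearest points, and the motion is directed away from $y_k$. The distance to $Z$ increases along this flow. Fact (A) remains true, since it uses only that $S$ lies on a sphere about $x_k$. So does (B): the differences $\|x-z\|^2-\|x-z'\|^2$, $z,z'\in S$, are affine and vanish at $x_k$, so reversing the direction exchanges farthest and nearest points. For the flow, $V(S)$ refers to the ordinary Voronoi diagram.

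## 2. The Idea of the Construction

In $R^3$ a trajectory crosses a facet $V(\{a,b\})$ in the direction of the midpoint of $ab$. If it meets an edge belonging to an obtuse triangle, it continues in the facet of the longest side.

Let $a,b,p,p'$ be the farthest points from a vertex $P$. Suppose that the triangles $abp$ and $abp'$ are obtuse at $b$, and that $app'$ is obtuse at $a$. Trajectories in $V(\{a,b\})$ that pass on one side of $P$ continue through $V(\{a,p\})$. Those on the other side continue through $V(\{a,p'\})$. Both families enter $V(\{p,p'\})$ across the same edge and are superimposed there. A point of this facet thus has two histories, and $k$ such folds give $2^k$ histories.

By the theorem of Pythagoras, a fold multiplies the length of the current pair by more than $\sqrt2$. We approach this factor by replacing the first two triangles with fans of thin triangles. Read backwards, the same inequality leads to the upper bounds.

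## 3. The Construction

A *system* consists of a real number $\tau$, a finite set $U\subset R^3$, and weights $w_u$, $u\in U$, such that $\|u\|^2=1+2\tau w_u$. Put $h_u(X)=w_u-\langle u,X\rangle$, and call $u$ *active* at $X$ if it maximizes $h_u(X)$. We have

$$\|\tau X-u\|^2=1+\tau^2\|X\|^2+2\tau h_u(X).$$

Hence the active points are those farthest from $x=\tau X$ if $\tau>0$, and those nearest to it if $\tau<0$. For $\tau=0$ the points are unit vectors and the weights are arbitrary. We build the example for $\tau=0$ and then perturb $\tau$.

A *regular path* is a polygonal line $X_0X_1\dots X_{N+1}$, together with pairs $e_0,\dots,e_N\subset U$, that has three properties.

1. The active set is $e_j$ on the open segment $X_jX_{j+1}$. It is $e_0$ at $X_0$ and $e_N$ at $X_{N+1}$.
2. For $1\le j\le N$ the active set at $X_j$ is a triple $T_j=e_{j-1}\cup e_j$, forming an obtuse triangle with longest side $e_j$.
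3. At every point $X$ of the closed segment $X_jX_{j+1}$, the vector $c(e_j)-\tau X$ is a positive multiple of $X_{j+1}-X_j$.

The sequence $(T_1,\dots,T_N)$ is its *itinerary*. Since $c(T_j)=c(e_j)$, the map $x=\tau X$ takes a regular path to a part of a trajectory of the algorithm if $\tau>0$, and of the flow if $\tau<0$.

Fix an integer $q\ge1$ and an angle $\varphi\in(\pi/4,\pi/2)$. Put

$$\theta=\varphi/q,\qquad \mu=1/\cos^2\theta,\qquad \lambda=2\mu^q\sin\varphi,$$

and fix $\Lambda>\lambda$. Note that $\lambda\to\sqrt2$ as $q\to\infty$ and $\varphi\to\pi/4$.

Let $a,b$ be unit vectors with $0<\|a-b\|<2$. The inversion $p^*=(p-a)/\|p-a\|^2$ maps the unit sphere without $a$ onto the plane $\langle a,\cdot\rangle=-1/2$. Choose a complex coordinate in this plane, with origin $-a/2$ and with $b^*=1$. The *fan* over $(a,b)$ consists of the unit vectors $b_{-q},\dots,b_q$ given by

$$b_j^*=\mu^{-|j|}e^{ij\theta}.$$

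In particular, $b_0=b$. The example is obtained by adding the fan over $(a,b)$, then the fan over $(b_q,b_{-q})$, and so on, $k$ times.

## 4. Auxiliary Propositions

**Proposition 1.** *Let $a,b,p$ belong to a system, let $h_a(X)=h_b(X)$, and put $g=c(\{a,b\})-\tau X$. Then $h_a=h_b$ on the line through $X$ with direction $g$. If $\tau=0$ or $h_p(X)=h_a(X)$, the derivative of $h_p-h_a$ along $g$ equals*

$$\tfrac12\langle p-a,p-b\rangle. \tag{1}$$

**Proof.** In both cases $\langle a-p,\tau X\rangle=\frac12(\|a\|^2-\|p\|^2)$. The derivative is therefore

$$\langle a-p,g\rangle=\tfrac12\langle a-p,a+b\rangle-\tfrac12\langle a-p,a+p\rangle,$$

which is (1). Taking $p=b$ gives the first assertion. ∎

The expression (1) is negative inside $B(a,b)$ and positive outside it.

**Proposition 2.** *There are $\ell_*\in(0,1/10]$ and $\kappa\in(0,1]$, depending only on $q,\varphi,\Lambda$, such that the fan has the following properties whenever $\ell=\|a-b\|\le\ell_*$.*

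*(i) The points $b_{-q}^*,\dots,b_q^*$ are the consecutive vertices of a convex polygon.*

*(ii) For $1\le j\le q$ the triangle $a\,b_{\pm(j-1)}b_{\pm j}$ is obtuse at $b_{\pm(j-1)}$. The triangle $a\,b_qb_{-q}$ is obtuse at $a$.*

*(iii) The ball $B(a,b)$ and the points $b_j$, $|j|<q$, lie in the interior of $B(b_q,b_{-q})$.*

*(iv) The points $b_j$, $j\ne0$, are at distance at least $\kappa\ell$ from each other and from $B(a,b)$. Moreover, $\ell\le\|b_q-b_{-q}\|\le\Lambda\ell$.*

**Proof.** Put $\beta=\arg(e^{i\theta}/\mu-1)\in(\pi/2,\pi)$. For $0\le j<q$, the side from $b_j^*$ to $b_{j+1}^*$ has argument $\beta+j\theta\in(\pi/2,3\pi/2)$. The side from $b_{-j-1}^*$ to $b_{-j}^*$ has argument $\pi-\beta-j\theta$. The closing side from $b_q^*$ to $b_{-q}^*$ has argument $3\pi/2$. Thus the directions of the sides increase strictly through one full turn, which proves (i).

Up to congruence the fan depends only on $\ell$. As $\ell\to0$, the configuration magnified by $1/\ell$ tends to the planar configuration $a=0$, $b_j=\mu^{|j|}e^{ij\theta}$. It suffices to check (ii)–(iv), with strict inequalities, in this limit.

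Property (ii) follows from $\mu\cos\theta>1$ and $2\varphi>\pi/2$. Property (iv) follows from $|b_j|\ge\mu>1$ for $j\ne0$ and from $1<\lambda<\Lambda$.

For (iii), the new ball has center $\gamma=\mu^q\cos\varphi$ and radius $\rho=\mu^q\sin\varphi>\gamma$. For $|\psi|\le\varphi$, the convex function $t\mapsto|te^{i\psi}-\gamma|^2$ is less than $\rho^2$ at $t=0$ and at most $\rho^2$ at $t=\mu^q$. Hence $0$ and the points $b_j$, $|j|<q$, are interior points. Finally, the greatest distance from $\gamma$ to a point of $B(0,1)$ is attained at $0$ or at $1$. ∎

**Proposition 3.** *Let $V(S)$ be an edge in $R^2$ or $R^3$. Then one of the following holds.*

*(i) $S^0=S$. Trajectories starting on $V(S)$ move along it or stay fixed, and for the algorithm they all have the same run.*

*(ii) $n=3$, the set $S^0$ is a pair $e$, and $S$ lies on a circular arc that has ends $e$ and is shorter than a semicircle.*

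In case (ii) we call the edge *obtuse* and $e$ its *base*.

**Proof.** For $n=2$ the set $S$ is a pair, so $S^0=S$. For $n=3$ it lies on a circle. If $|S^0|\ge3$, then by (A) $c(S)$ is the center of this circle, so $S^0=S$. Otherwise $S^0=e$ is a pair, and the other points of $S$ see $e$ under an obtuse angle. This gives (ii).

If $S^0=S$, the motion follows $V(S)$ by (B). For the algorithm, either $c(S)$ lies in the closure of the edge and the run is $(S)$, or all trajectories reach the same end of the edge. ∎

**Lemma 1.** *Consider a regular path. Perturb the system slightly, and let $X'$ be a point near the last (respectively, first) point of the path at which the two functions of $e_N$ (respectively, $e_0$) agree. Then the perturbed system has a nearby regular path with the same pairs that ends (respectively, begins) at $X'$. Its corners are uniquely determined by $X'$.*

**Proof.** Trace the path from the prescribed end. Given a point of the segment with pair $e_j=\{a,b\}$, its line is determined by property 3. By Proposition 1, $h_a=h_b$ on this line.

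The next corner is the intersection of the line with the plane $h_p=h_a$, where $p$ is the third point of the corresponding triple. On the original path the derivative (1) is nonzero there, because an obtuse triangle has no right angle. So the corner is unique and depends continuously on the data. Choose the free end on its line, near its original position.

The angle and direction conditions are open. For $p\notin e_j$, the affine function $h_p-h_a$ is negative at both ends of the segment, except at a corner whose triple contains $p$. This exception occurs at most at one end, since $T_j\ne T_{j+1}$. Thus all required inequalities persist. ∎

**Lemma 2.** *Let $\tau=0$. Suppose that $a,b\in U$, that $\|a-b\|\le\ell_*$, and that all other points of $U$ lie in the interior of $B(a,b)$. Suppose that $M$ regular paths with different itineraries of length $N$ have a common first pair, the last pair $\{a,b\}$, and a common end $X$.*

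*Then the points $b_j$, $j\ne0$, can be given weights so that the enlarged system has $2M$ regular paths with different itineraries of length $N+q+1$. These paths have the same first pair as before, the last pair $\{b_q,b_{-q}\}$, and a common end.*

**Proof.** Put $g=c(\{a,b\})$ and $P=X+tg$, where $t>0$. Choose the new weights so that $h_{b_j}(P)=h_a(P)$.

The new points lie outside $B(a,b)$. By (1), their weights tend to $-\infty$ as $t\to\infty$. Fix $t$ so large that no new point is active on any of the $M$ paths. These paths then remain regular. By (1) again, the old points other than $a,b$ are inactive at $P$, and hence near $P$.

Consider for a moment only $a$ and the fan. Then

$$h_{b_j}(Y)-h_a(Y)=-\|b_j-a\|^2\langle b_j^*,Y-P\rangle .$$

By Proposition 2(i), the region where $a$ is active is a polyhedral cone with apex $P$. It has open facets $F_j$ with active set $\{a,b_j\}$, and open edges $\Gamma_j$ with active set $\{a,b_j,b_{j+1}\}$. Here $b_{q+1}=b_{-q}$. Within the plane $h_{b_j}=h_a$, the facet $F_j$ is defined by $h_{b_{j-1}}<h_a$ and $h_{b_{j+1}}<h_a$.

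Take $Y_q\in\Gamma_q$. For $j=q,\dots,1$, move from $Y_j\in\Gamma_j$ in the direction $-c(\{a,b_j\})$. By (1) and Proposition 2(ii), the function $h_{b_{j+1}}-h_a$ decreases from zero, while $h_{b_{j-1}}-h_a$ increases from a negative value. So we cross $F_j$ and arrive at a point $Y_{j-1}\in\Gamma_{j-1}$.

Symmetrically, starting from the same $Y_q$, we cross $F_{-q},\dots,F_{-1}$ and arrive at a point $Y_0'\in\Gamma_{-1}$. Both polygonal lines shrink homothetically to $P$ as $Y_q\to P$. Take $Y_q$ so near $P$ that the remaining old points are inactive on both lines.

The points $Y_0-tg$ and $Y_0'-tg$ tend to $X$ as $Y_q\to P$, and $h_a=h_b$ at both. By Lemma 1, if $Y_q$ is near enough to $P$, each of them is the end of $M$ regular paths with the old itineraries.

Prolong these paths to $Y_0$ and $Y_0'$. On the added segment, each function $h_p-h_a$ with $p\ne a,b$ is negative at the start and nonpositive at the end. So the active set stays $\{a,b\}$ until the end. Continue along the two polygonal lines to $Y_q$, and then to $Y_q+c(\{b_q,b_{-q}\})$. On this last segment only $b_q$ and $b_{-q}$ are active, by (1) and Proposition 2(iii).

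All new corners satisfy property 2 by Proposition 2(ii). The two families of $M$ paths differ in their triple number $N+1$. ∎

**Lemma 3.** *For every $k$ there are $2qk+2$ weighted unit vectors, lying in a ball of diameter at most $\ell_*$, with the following property. For all sufficiently small $|\tau|$, the system with points*

$$Z_\tau=\{\sqrt{1+2\tau w_u}\,u\}$$

*has $2^k$ regular paths with different itineraries of equal length, a common first pair, a common last pair and a common end. The paths remain bounded as $\tau\to0$. The distances between points of $Z_\tau$ are at least $\frac12\kappa\ell_*\Lambda^{-k}$.*

**Proof.** Start with $\tau=0$ and two unit vectors $a,b$ of weight zero at distance $\ell_*\Lambda^{-k}$. The segment from $0$ to $c(\{a,b\})$ is a regular path. Apply Lemma 2 $k$ times. Proposition 2(iii),(iv) preserves its hypotheses and keeps all distances at least $\kappa\ell_*\Lambda^{-k}$. Lemma 1 then permits the passage to small $\tau$. ∎

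We turn to the upper bounds. A *splitting tree* is a rooted binary tree labelled by pairs from $Z$, in which every internal node $\{a,b\}$ has children $\{a,p\}$ and $\{p,b\}$ with

$$\|a-p\|^2+\|p-b\|^2<\|a-b\|^2. \tag{2}$$

Labels may repeat. Let $L(Z)$ be the largest number of leaves of such a tree.

**Lemma 4.** $L(Z)\le\min\{\Delta^2,\ m\,32^{m}\}$.

**Proof.** By (2), lengths decrease strictly downwards. Also, if no node of a family is an ancestor of another, the sum of their squared lengths is at most the squared length of any common ancestor. Applied to the leaves, this gives the bound $\Delta^2$.

For the second bound, fix $z\in Z$. Keep only the leaves containing $z$ and their ancestors. It suffices to show that at most $32^{m-1}$ leaves remain.

Order the other points by their distance from $z$. Cut the list wherever a distance is more than three times the preceding one. We obtain blocks $Z_1,Z_2,\dots$ of sizes $m_1,m_2,\dots$. If $\rho_i$ and $\rho_i'$ are the least and greatest distances in $Z_i$, then

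$$\rho_i'\le3^{m_i-1}\rho_i,\qquad \rho_{i+1}>3\rho_i'.$$

Give the points of $Z_i$ level $i$, and give $z$ level $0$. The level of a pair is the larger level of its ends. A pair of level $i$ has length at most $2\rho_i'$. If one of its ends has lower level, its length exceeds $\frac23\rho_i$.

Every remaining node of level $i$ has length greater than $\frac23\rho_i$. For leaves this holds because they contain $z$. Now pass from a child to its parent. If the level increases, their common point is an end of lower level. If it does not increase, the claim follows because the parent is longer. Since $2\rho_j'<\frac23\rho_i$ for $j<i$, it also follows that levels never increase downwards.

Divide the remaining tree into maximal connected parts of constant level. By the first paragraph, a part of level $i$ has at most

$$\Big(\frac{2\rho_i'}{\frac23\rho_i}\Big)^2\le9^{m_i}$$

nodes without a child in that part. So it is a union of at most $9^{m_i}$ descending chains, and it contains at most $9^{m_i}$ leaves.

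Consider one such chain and a level $j<i$. Suppose that a node $\{a,b\}$ of the chain has a child $\{p,b\}$ of level $j$. Then $a\in Z_i$, so the other child $\{a,p\}$ has level at least $i$. Unless the node is last in the chain, $\{a,p\}$ is its successor.

One of $b,p$ belongs to $Z_j$. Hence the node or its successor joins $Z_i$ to $Z_j$, or the node is last. Labels along a chain are distinct, so at most $2m_im_j+1\le3m_im_j$ children of level $j$ are attached to it.

Thus a part of level $i$ has at most $3m_im_j9^{m_i}$ parts of level $j$ directly below it. The number of leaves reached through a given decreasing sequence of levels is therefore at most the product of $3m_i^29^{m_i}$ over these levels. Summing over all sequences gives at most

$$\prod_i\big(1+3m_i^29^{m_i}\big)\le\prod_i32^{m_i}=32^{m-1}$$

leaves. ∎

Now let $n=3$, and consider either the algorithm or the flow. For a point $x$ and a pair $e\subset E(x)$, define a tree $\mathcal T(e,x)$ with root $(e,x)$ as follows.

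A *predecessor* of $(e,x)$ is a point $x'$ on an obtuse edge $V(S)$ with base $e$, from which one iteration leads to $x$. There is at most one. Indeed, it must be the other end of the chord of the convex polygon $V(e)$ on the line through $c(e)$ and $x$.

If a predecessor exists, attach to the root the trees $\mathcal T(e',x')$ for all sides $e'\ne e$ of $\operatorname{co}S$. Otherwise the root is a leaf.

**Lemma 5.** *The tree $\mathcal T(e,x)$ has fewer than $2L(Z)$ nodes. If a trajectory passes through a facet $V(e')$ and arrives at an obtuse edge $V(S)$, then $e'$ is a side of $\operatorname{co}S$ other than the base. Consequently, if a trajectory reaches $x$ through $V(e)$ and all its earlier iterates lie on obtuse edges, each of these iterates is the predecessor of a node of $\mathcal T(e,x)$.*

**Proof.** By Proposition 3(ii), any three points of $S$ form a triangle that is obtuse at the one lying between the other two on the arc. Triangulating the polygons therefore turns $\mathcal T(e,x)$ into a splitting tree with the same leaves. Every internal node has at least two children, and the first assertion follows.

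For the second assertion, $e'\subset S$ by (B). Take $y\in V(e')$. Since $S$ lies on a sphere, $\|y-z\|^2$ agrees on $S$ with an affine function of $z$. Its maximum (for the flow, minimum) is attained exactly on $e'$, so $e'$ is a side.

Suppose that $e'=\{a,b\}$ were the base. Regard $Z$ as a system with $\tau=\pm1$, and take $p\in S\setminus e'$. The function $h_p-h_a$ vanishes on arrival and has negative derivative by (1). It would then be positive just before arrival, which is impossible.

The last assertion follows by backward induction. ∎

## 5. The Number of Runs

**Theorem 1.** *If $n=2$, then $R(Z)\le10m-17$.*

**Proof.** The sets $\operatorname{co}S$ with $V(S)\neq\emptyset$ form the farthest-point Delaunay subdivision, which divides $\operatorname{co}Z$ by diagonals. There are at most $2m-3$ pairs among them. There are at most $m-2$ larger sets, of total size at most $3m-6$.

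Each edge or vertex of the diagram gives one run, by Proposition 3. A run from a cell consists of a point $z$ followed by the run of an edge or vertex whose set contains $z$. Hence

$$R(Z)\le3(2m-3)+(m-2)+(3m-6). \qquad ∎$$

**Theorem 2.** *If $n=3$, then $R(Z)\le Cm^2\min\{\Delta^2,\ m\,32^m\}$, where $C$ is an absolute constant.*

**Proof.** Each cell is a convex polyhedron with fewer than $m$ facets. By Euler's formula there are $O(m^2)$ incidences between vertices and facets. Likewise $\sum|S|=O(m^2)$, where the sum is over all faces $V(S)$.

Call a point of an obtuse edge *special* if its iterates stay on obtuse edges until one of them is a vertex. Let $N_S$ be the number of special points on $V(S)$, and put $N_S=0$ for other faces.

By Lemma 5, each special point is the predecessor of a node in a tree $\mathcal T(e,v)$, where $v$ is a vertex of the facet $V(e)$. This node has $|S|-1$ children. Therefore

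$$\sum_S|S|N_S=O(m^2L(Z)). \tag{3}$$

The run is locally constant on an obtuse edge away from its special points. To see this, let $e$ be the base. If $c(e)$ lies in the closure of $V(e)$, the algorithm stops in the first iteration for every point of the edge.

Otherwise the segment from a nonspecial point crosses the interior of the polygon $V(e)$ and leaves through the interior of a side. This crossing is transversal, so nearby segments leave through the same side at nearby points. If the side is not obtuse, the rest of the run is unique by Proposition 3. If it is obtuse, we repeat the argument, which ends by (C).

Hence at most $2N_S+1$ runs start on any edge or vertex $V(S)$.

By (B), the first set $S$ with $|S|\ge3$ in an arbitrary run is preceded by nothing, by a point of $S$, by a pair in $S$, or by a point and a pair containing it. As in Lemma 5, the pair is an edge of $\operatorname{co}S$, and there are at most $3|S|$ such edges. So there are at most $11|S|$ possible beginnings. Only $O(m^2)$ runs contain no such set $S$. Thus

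$$R(Z)\le O(m^2)+\sum_S11|S|(2N_S+1),$$

and it remains to apply (3) and Lemma 4. ∎

**Theorem 3.** *(a) For every $m\ge6$ there is an $m$-point set $Z\subset R^3$ with $R(Z)\ge2^{\lfloor m/2\rfloor-3}$.*

*(b) For every $\eta>0$ there is $C_\eta$ such that, for every $k\ge1$, some set $Z\subset R^3$ satisfies*

$$m\le C_\eta k,\qquad \Delta\le C_\eta(\sqrt2+\eta)^k,\qquad R(Z)\ge2^k.$$

*In both cases there is the stated number of nonempty open subsets of $\operatorname{co}Z$ such that initial points from different subsets give different runs. This persists under all sufficiently small perturbations of $Z$.*

**Proof.** Take the set $Z_\tau$ of Lemma 3 with small $\tau>0$. In the coordinates $x=\tau X$, all $2^k$ paths lie within $1/10$ of the origin.

Add the vertices of a regular tetrahedron inscribed in the sphere of radius $1/2$ about the origin. They are never farthest near the paths. The tetrahedron has inradius $1/6$, so the paths now lie in the interior of $\operatorname{co}Z$. We have $m=2qk+6$ and $\Delta=O(\Lambda^k)$, with a constant independent of $k$.

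Let $x$ be near the beginning of one path, whose first pair is $e_0=\{a,b\}$. Either $E(x)=e_0$, or $E(x)$ is one point of $e_0$, say $a$. In the latter case the affine function $\|\cdot-b\|^2-\|\cdot-a\|^2$ is slightly negative at $x$ and equals $\|a-b\|^2$ at $a$. The first iteration therefore reaches $V(e_0)$ near $x$.

By Lemma 1, the first $N$ sets with more than two points in the run from $x$ form the itinerary of the path. Different paths thus give different runs. Lemma 1 also covers perturbations of $Z$.

For (a), take $q=1$, and add the origin if $m$ is odd. For (b), choose $q$ and $\varphi$ with $\lambda<\sqrt2+\eta$, and put $\Lambda=\sqrt2+\eta$. ∎

Part (b) excludes every bound of the form $O(m^A\Delta^{2-\delta})$ with $\delta>0$. The base of the exponential growth in $m$ is located only between $\sqrt2$ and $32$.

## 6. The Size of the Flow Complex

Consider the flow in $R^3$. A point $s$ is a *saddle of index two* if $E(s)$ is a triple and $s$ lies in the relative interior of its triangle. The stable manifold $W(s)$ consists of the points whose trajectories end at $s$. For sets in general position, these stable manifolds give the two-dimensional cells of the flow complex.

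Let $W^0(s)$ consist of the points that reach $s$ without meeting a Voronoi vertex. The two sets coincide unless some vertex flows into $s$.

**Theorem 4.** *(a) For every saddle $s$ of index two, the closure of $W^0(s)$ is a union of at most $12\min\{\Delta^2,\ m\,32^m\}$ possibly degenerate triangles.*

*(b) For every $k\ge1$ there is a set of $2k+3$ points with a saddle $s$ of index two such that neither $\overline{W(s)}$ nor $\overline{W^0(s)}$ is a union of fewer than $2^k$ convex sets. For every $\eta>0$ the same holds for some set with $m\le C_\eta k$ and $\Delta\le C_\eta(\sqrt2+\eta)^k$. Both examples persist under sufficiently small perturbations.*

**Proof.** (a) Motion along an edge either ends at a vertex or continues forever. So a trajectory in $W^0(s)$ consists of at most one segment in a cell, followed by segments in facets that are joined on obtuse edges.

Consider the three trees $\mathcal T(e,s)$, where $e\subset E(s)$. For a node $(e',x)$, take $x$ together with the points of $V(e')$ that move straight to $x$. The closure $I$ of this set is a segment, possibly degenerate.

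In the cell of a point $z$ the flow is directed radially away from $z$. Hence the two triangles $\operatorname{co}(I\cup\{z\})$, $z\in e'$, lie in $\overline{W^0(s)}$. By Lemma 5 these triangles cover $W^0(s)$, and there are fewer than $12L(Z)$ of them. Apply Lemma 4.

(b) Take $Z_\tau$ with small $\tau<0$, choosing the parameters as in Theorem 3. In the coordinates $x=\tau X$, let $s$ be the common end of the paths. Let $e=\{a,b\}$ be their last pair, and add the point

$$z^*=s+\|s-a\|\,\frac{s-c(e)}{\|s-c(e)\|}.$$

Then $E(s)=\{a,b,z^*\}$, and $s$ lies between $c(e)$ and $z^*$. So $s$ is a saddle of index two. The number of points and the spread are as required.

On a segment with pair $e_j\ni z$, the derivative of $\|x-z^*\|^2-\|x-z\|^2$ in the direction of motion is

$$2\langle x-c(e_j),\,z-z^*\rangle .$$

As $\tau\to0$ we have $x\to0$, while $c(e_j)$, $z$ and $-z^*$ are all within $\ell_*+o(1)$ of $a$. Since $\ell_*\le1/10$, the derivative is negative for small $|\tau|$.

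Thus $\|x-z^*\|^2-\operatorname{dist}^2(x,Z_\tau)$ decreases strictly along each path and vanishes at $s$. The new point is therefore never nearest before $s$, and all $2^k$ trajectories reach $s$. They meet the edge $V(\{a,b,z^*\})$ transversally.

This situation persists under small perturbations. The triangle $abz^*$ remains acute, and its circumcenter remains a saddle. Lemma 1, applied from a point just before this saddle, restores the paths.

Let $x_0\in V(e_0)$ be the beginning of one path, and let $\mathcal L$ be the line through $x_0$ and $c(e_0)$. A point $x$ near $x_0$ first reaches $V(e_0)$ at a nearby point $\pi(x)$. The map $\pi$ is continuous and is the identity on $V(e_0)$. By Lemma 1 and transversality, the trajectory then follows the same itinerary and meets $V(\{a,b,z^*\})$ at a point $s'$ near $s$.

If $s'\ne s$, then $s'$ is farther from $Z$ than $s$ is, so the trajectory never reaches $s$. By uniqueness of the corners when a path is traced backwards, $s'=s$ exactly when $\pi(x)\in\mathcal L$. Hence, near $x_0$, both $W(s)$ and $W^0(s)$ coincide with the relatively closed set $\pi^{-1}(\mathcal L)$. In particular, their closures meet $V(e_0)$ near $x_0$ only in $\mathcal L$.

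Suppose that the beginning $x_0'$ of another path lies together with $x_0$ in a convex subset of either closure. The segment $x_0x_0'$ lies in the convex facet $V(e_0)$, so $x_0'\in\mathcal L$. Both points are near the origin, hence on the same side of $c(e_0)$. One of them therefore flows through the other, and their itineraries coincide. This is a contradiction, so the $2^k$ beginnings require different convex sets. ∎

## 7. Examples

**Example 1.** A single fold occurs for

$$z_1=(0,0,25),\quad z_2=(0,7,24),\quad z_3=(12,9,20),\quad z_4=(-12,9,20).$$

Starting outside the convex hull, the algorithm proceeds as follows.

| $k$ | $x_k$ | $E(x_k)$ | $y_k$ |
|---|---|---|---|
| 0 | $(-39,-25,-175)$ | $z_1,z_2$ | $(0,\ 3.5,\ 24.5)$ |
| 1 | $(-13,-6,-42)$ | $z_1,z_2,z_3$ | $(6,\ 4.5,\ 22.5)$ |
| 2 | $\frac9{38}(0,5,9)$ | $z_1,z_3,z_4$ | $(0,9,20)$ |

The point $y_2$ is the Chebyshev center. The initial point $(39,-25,-175)$ gives the mirror run, with $E(x_1)=\{z_1,z_2,z_4\}$, and arrives at the same point $x_2$.

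**Example 2.** If $Z\subset[-M,M]^3$ has integer coordinates, then $\Delta^2\le12M^2$, and Theorem 2 gives $R(Z)=O(m^2M^2)$. If the points are independent and uniform in $[-1,1]^3$, all their distances exceed $1/m$ with probability $1-O(1/m)$, and then $R(Z)=O(m^4)$. Exponentially many runs in $R^3$ require exponentially different distances in the input.
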